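# An Efficient Approximation Scheme for Dynamic Assortment Planning Under Multinomial Logit Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to stock at most $C$ units for a random number of customers, who arrive one at a time and choose among the products still in stock according to the Multinomial Logit (MNL) model. Aouad, Levi and Segev (2018) gave a $(0.122-\epsilon)$-approximation for demand distributions with an increasing failure rate. This factor has since been raised to $1/2-\epsilon$.

We give a deterministic $(1-\epsilon)$-approximation for every explicitly listed demand distribution. Its running time is $2^{O(\epsilon^{-5}\log(1/\epsilon))}$ times a polynomial of fixed degree in the input length, so it is an efficient polynomial-time approximation scheme. We also prove that, under the Exponential Time Hypothesis, there is no fully polynomial scheme, even with at most three customers and an increasing failure rate. When the number of customers is bounded by a constant, we reduce the dependence on $\epsilon$ to $2^{O(\log^2(1/\epsilon))}$. Under the same hypothesis, this exponent is optimal up to a factor of $(\log\log(1/\epsilon))^4$ once three customers are allowed.

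**Keywords:** Inventory management, multinomial logit, dynamic substitution, approximation scheme, Exponential Time Hypothesis.

## 1 Introduction

A retailer with limited shelf space must decide which products to carry and how many units of each to hold. If stock never runs out, only the first decision matters. This is the *static* assortment problem, which is solvable in polynomial time under the MNL model.

With finite stock, each purchase may change the options left to later customers. The resulting *dynamic assortment planning* problem, which goes back to Mahajan and van Ryzin (2001), is much less well understood. Under MNL preferences, the polynomial-time algorithms in the literature lose a constant fraction of the optimal revenue, and for general prices they also restrict the distribution of the number of customers. In this paper we ask how closely the optimum can be approached, and at what computational cost.

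### 1.1 Results and techniques

Below, $|I|$ is the binary length of the input.

**An efficient approximation scheme.** In Section 3 we compute a $(1-\epsilon)$-approximate inventory vector deterministically, in time $2^{O(\epsilon^{-5}\log(1/\epsilon))}\cdot|I|^{O(1)}$. The prices, the preference weights and the explicitly listed demand distribution are arbitrary, and no revenue oracle is needed. The degree of the polynomial does not depend on $\epsilon$.

The analysis rests on an error budget: we can afford to lose an $\epsilon$-fraction of the optimal static revenue on each of the first $C$ customers. We use this budget to compress the demand distribution, and to group all products of non-negligible weight into $\mathrm{poly}(\log n,1/\epsilon)$ blocks. A dynamic program of dimension $\mathrm{poly}(1/\epsilon)$ over so few blocks runs within the stated time.

**No fully polynomial scheme.** In Section 4 we show that, under the Exponential Time Hypothesis (ETH), the dependence on $\epsilon$ cannot be reduced to $2^{o(\log^2(1/\epsilon)/(\log\log(1/\epsilon))^4)}$. In particular, there is no fully polynomial-time approximation scheme (FPTAS). The hard instances have at most three customers and an increasing failure rate. The proof uses the third customer to test many power sums of the stocked weights at once.

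**A nearly matching algorithm for bounded demand.** In Appendix A we obtain time $2^{O(\log^2(1/\epsilon))}\cdot|I|^{O(1)}$ when the number of customers is at most a fixed constant.

### 1.2 Problem formulation

There are $n$ products. Product $i$ has a rational weight $w_i>0$ and a rational price $r_i\ge0$. The no-purchase option has index $0$, with $w_0=1$ and $r_0=0$. An inventory vector $U=(u_1,\dots,u_n)\in\mathbb Z_+^n$ is *feasible* if $|U|=\sum_iu_i\le C$.

**Consumption process.** A random number $M$ of customers arrive in sequence, with $M$ independent of their choices. A customer who finds the set $S$ in stock chooses $i\in S\cup\{0\}$ with probability $w_i/(1+w(S))$, where $w(S)=\sum_{j\in S}w_j$. A purchase removes one unit. Her expected payment is

$$R(S)=\frac{\sum_{i\in S}r_iw_i}{1+w(S)}.$$

We write $R^*=\max_{|S|\le C}R(S)$ for the optimal static revenue.

**Objective function.** Let $f_m(U)$ be the expected revenue from exactly $m$ customers, and let $p_m=\Pr[M=m]$. The goal is to maximize $F(U)=\sum_mp_mf_m(U)$ over feasible vectors. The optimal value is denoted by $\mathrm{OPT}$.

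**Input.** The distribution of $M$ is given as a list of pairs $(m,p_m)$. All numbers, including $C$ and the values $m$, are written in binary. Appendix B.3 treats distributions given through their tail probabilities. The distribution has an *increasing failure rate* (IFR) if $\Pr[M=k\mid M\ge k]$ is non-decreasing in $k$. Our algorithms do not assume this.

### 1.3 Related literature

**The static problem.** Talluri and van Ryzin (2004) solved the unconstrained static MNL problem. Rusmevichientong et al. (2010) showed that $R^*$ can be computed in polynomial time.

**Constant-factor guarantees.** Aouad et al. (2018) obtained $0.122-\epsilon$ for IFR demand, or $0.139-\epsilon$ given a revenue oracle, and an $O(\log n)$-approximation for general demand. They asked for better factors, for the removal of the IFR assumption, and for hardness results. Sun et al. (2024) improved the guarantees, reaching $0.474-\epsilon$ for deterministic demand. Feldman et al. (2026) reached $0.486$ for deterministic demand and $0.4328$ for IFR demand.

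The best published factors we know of are $1-1/e-\epsilon$ for deterministic demand and $1/2-\epsilon$ for IFR demand. Both are due to Zuo et al., as reported by Sun and Udwani (2026, Section 1.2). For identical prices, Sun and Udwani obtain $1-1/e-\epsilon$ under arbitrary demand.

**Near-optimal solutions.** The closest earlier work is that of Aouad and Segev (2023). They give a randomized $(1-\epsilon)$-approximation for arbitrary demand, whose running time has the form $(nC)^{\mathrm{poly}(1/\epsilon)\cdot\log(w_{\max}/w_{\min})}$. They showed that expected sales are stable when weights are scaled and when inventory is shifted among comparable products. Lemma 2.2 is a statement of this kind, and the weight classes of Section 3.3 follow their idea. Our scheme removes both the weight ratio and $\epsilon$ from the exponent of the input size.

**Borrowed tools.** The Poisson representation in Section 2 is the classical embedding of urn processes (Athreya and Karlin 1968). Sun and Udwani (2026) credit its use for MNL substitution to Zhou et al. The benchmark $R^*$, the binomial bound (5) and the separate treatment of light products come from Aouad et al. (2018). Discarding one of $1/\epsilon$ disjoint ranges is the shifting technique of Hochbaum and Maass (1985).

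Matching power sums is the method of Daskalakis and Papadimitriou (2015). Diakonikolas et al. (2016) used small perturbations of a grid to prove lower bounds on the size of such covers. Finding a subset with prescribed power sums is known to be NP-hard over finite fields (Gandikota et al. 2018, Wan and Zhang 2026). We need a gap version over the reals with much shorter numbers, and we prove it directly.

## 2 Preliminaries

### 2.1 Poisson representation

Let $N_0,\dots,N_n$ be independent Poisson processes with rates $w_0,\dots,w_n$. Put $u_0=\infty$ and define

$$A_U(t)=\sum_{i=0}^n\min\{N_i(t),u_i\},\qquad Y_U(t)=\sum_{i=1}^nr_i\min\{N_i(t),u_i\}.$$

While $S$ is in stock, the next jump of $A_U$ comes from $i\in S\cup\{0\}$ with probability $w_i/(1+w(S))$. The jumps can therefore be identified with the customers. If $\sigma_m(U)$ is the time of the $m$-th jump, then $f_m(U)=\mathbb E[Y_U(\sigma_m(U))]$.

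Let $h(\lambda,u)=\mathbb E[\min\{\mathrm{Poisson}(\lambda),u\}]$, which is non-decreasing and concave in $\lambda$. The means of the two processes are

$$a_U(t)=t+\sum_{i\ge1}h(w_it,u_i),\qquad \rho_U(t)=\sum_{i\ge1}r_ih(w_it,u_i).$$

We call the $k$-th unit of product $i$ *unit* $(i,k)$. The next lemma is essentially Claim C.3 of Aouad et al. (2018).

**Lemma 2.1.** *For $k\le u_i$, the probability that $m$ customers buy unit $(i,k)$ does not depend on $u_i$. It is non-increasing in $k$ and in $u_j$ for every $j\ne i$.*

*Proof.* Let $T$ be the $k$-th point of $N_i$. The unit is sold exactly when $k+\sum_{j\ne i}\min\{N_j(T),u_j\}\le m$. ∎

Thus, deleting units loses at most the revenue that those units were earning. This holds for any non-negative combination of the functions $f_m$. In particular, keeping the $k$ most lucrative units retains at least a $k/|U|$ fraction of the revenue. Likewise, keeping at least a $1-\epsilon$ fraction of every $u_i$ retains at least a $1-\epsilon$ fraction.

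**Lemma 2.2.** *Suppose that $\theta w_i\le w_i'\le w_i$ for $i=0,\dots,n$, where the no-purchase weights need not equal 1. Fix $m$ and the inventories. Let $X_i$ and $X_i'$ count the choices of option $i$ under $w$ and $w'$. Then $\theta\,\mathbb E[X_i]\le\mathbb E[X_i']\le\mathbb E[X_i]/\theta$.*

*Proof.* Obtain $N_i'$ by keeping each point of $N_i$ independently with probability $w_i'/w_i$. The $m$-th customer arrives no earlier in the thinned system. Hence $X_i'$ is at least the number of kept points among the first $X_i$ points of $N_i$, which gives the first inequality. For the second, thin $w'$ to $\theta w$, and note that $\theta w$ and $w$ define the same choice probabilities. ∎

### 2.2 The static revenue as an error budget

**Lemma 2.3.** *Suppose that $U$ stocks at most $C$ products. For stopping times $\sigma,\sigma'$ of $(N_0,\dots,N_n)$ with finite means,*

$$\big|\mathbb E[Y_U(\sigma)]-\mathbb E[Y_U(\sigma')]\big|\le R^*\cdot\mathbb E\big|A_U(\sigma)-A_U(\sigma')\big|.$$

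*Proof.* While $S$ is in stock, the compensator of $A_U$ grows at rate $1+w(S)$. The compensator of $Y_U$ grows at $R(S)\le R^*$ times that rate. Apply optional stopping between $\min\{\sigma,\sigma'\}$ and $\max\{\sigma,\sigma'\}$. ∎

**Lemma 2.4.** *Let $U$ be feasible. Then*

$$f_m(U')\ge f_m(U)-R^*\,|U'-U|\quad\text{for all }U'\ge U,\tag{1}$$

$$|f_m(U)-\rho_U(t)|\le R^*\Big(|a_U(t)-m|+\sqrt{2a_U(t)}\Big)\quad\text{for all }t\ge0,\tag{2}$$

$$\Big(1-\frac Cm-\frac1{\sqrt m}\Big)\rho_U(m)\le f_m(U)\le\rho_U(m)\quad\text{for all }m>C.\tag{3}$$

*Proof.* For (1), put $\sigma'=\sigma_m(U')$. We have $f_m(U')\ge\mathbb E[Y_U(\sigma')]$ and $0\le m-A_U(\sigma')\le|U'-U|$, so Lemma 2.3 applies.

For (2), note that $(x-u)^+\le x(x-1)/(2u)$ for all integers $x\ge0$ and $u\ge1$. Hence a binomial or Poisson variable $X$ with mean $\mu$ satisfies

$$\mathbb E[\min\{X,u\}]\ge\mu-\frac{\mu^2}{2u}.\tag{4}$$

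In particular, $h(\lambda,u)\ge\min\{\lambda,u\}/2$.

Now let $X\sim\mathrm{Poisson}(\lambda)$. The variance of $\min\{X,u\}$ is at most $\lambda$, since truncation is 1-Lipschitz. For $\lambda\ge u$ it is also at most $\mathbb E[((u-X)^+)^2]$. This expectation decreases in $\lambda$ and is at most $u$ when $\lambda=u$. The variance is therefore at most $2h(\lambda,u)$, and $\mathrm{Var}(A_U(t))\le2a_U(t)$. Apply Lemma 2.3 to $\sigma_m(U)$ and $t$.

For (3), let $\Gamma_k$ be the $k$-th point of $N_0$. Then $\Gamma_{m-C}\le\sigma_m(U)\le\Gamma_m$. Since $N_0$ is independent of $Y_U$,

$$\mathbb E[\rho_U(\Gamma_{m-C})]\le f_m(U)\le\mathbb E[\rho_U(\Gamma_m)].$$

The upper bound follows from Jensen's inequality. For the lower bound, concavity gives $\rho_U(t)\ge(1-(m-t)^+/m)\rho_U(m)$, and $\mathbb E[(m-\Gamma_{m-C})^+]\le C+\sqrt m$. ∎

Suppose that $U$ stocks the set $S$, and put $\psi_i=w_i/(1+w(S))$. Until it runs out, product $i$ is chosen by each customer with conditional probability at least $\psi_i$. Therefore

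$$f_m(U)\ge\sum_{i\in S}r_i\,\mathbb E\big[\min\{\mathrm{Bin}(m,\psi_i),u_i\}\big].\tag{5}$$

**Lemma 2.5.** *For every demand distribution, $R^*\cdot\mathbb E[\min\{M,C\}]\le4\,\mathrm{OPT}$.*

*Proof.* Let $S$ attain $R^*$, and stock $\lceil C\psi_i\rceil$ units of each $i\in S$. Apply (5) and (4) to the first $\min\{m,C\}$ customers. This gives $f_m\ge R^*\min\{m,C\}/2$. The vector has at most $2C$ units, and its $C$ most lucrative units retain at least half of its revenue. ∎

## 3 The Approximation Scheme

**Theorem 3.1.** *For any $\epsilon\in(0,1/2)$ and any explicitly listed demand distribution, dynamic assortment planning under the MNL model can be approximated within a factor of $1-\epsilon$ deterministically, in time $2^{O(\epsilon^{-5}\log(1/\epsilon))}\cdot|I|^{O(1)}$.*

### 3.1 Overview of the algorithm

It suffices to achieve a factor of $1-O(\epsilon)$ when $1/\epsilon$ is a sufficiently large integer. We write

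$$x\gtrsim y\quad\text{to mean}\quad x\ge(1-O(\epsilon))\,y-O(\epsilon)\,\mathrm{OPT},$$

with absolute constants. We work with objectives $\Phi=\sum_mq_mf_m$ whose coefficients satisfy

$$q_m\ge0,\qquad\sum_mq_m\min\{m,C\}\le\mathbb E[\min\{M,C\}].\tag{6}$$

By Lemma 2.5, an error of $O(\epsilon)R^*\min\{m,C\}$ in every $f_m$ changes such an objective by only $O(\epsilon)\,\mathrm{OPT}$. Put $C'=C-\lfloor\epsilon C\rfloor$ and $\gamma=\epsilon^{2/\epsilon}$.

**Step 1: Compressing the demand (Section 3.2).** Demand values far below $C$ are replaced by a single customer.

**Lemma 3.2.** *In time $\mathrm{poly}(|I|,1/\epsilon)$, one can list $1/\epsilon$ objectives satisfying (6), each with $q_m>0$ only for $m=1$ or $m>\gamma C$, such that:*

*(a) For some listed $\Phi$, there is a vector $U$ with $|U|\le C'$ and $\Phi(U)\gtrsim\mathrm{OPT}$.*

*(b) For every listed $\Phi$, any $U$ with $|U|\le C'$ can be converted within the same time bound into a feasible $U^+$ with $F(U^+)\gtrsim\Phi(U)$.*

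**Step 2: Compressing the catalog (Section 3.3).** Given $\delta\in(0,1)$, call a product *light* if its weight is below $\delta/n$, and *heavy* otherwise. A *reduced catalog* is obtained by deleting products and lowering weights, so that no weight exceeds $(2n/\epsilon)^{1/\epsilon}$. It comes with a partition into *blocks*. Each light product is a block by itself. The heavy products form at most

$$b=O\big(\epsilon^{-3}\log^2(n/(\epsilon\delta))\big)$$

blocks, each consisting of products of equal weight.

Let $\mathcal G=\{0\}\cup\{\lceil(1+\epsilon)^k\rceil:k\ge0\}$. Rounding an integer down to $\mathcal G$ loses at most an $\epsilon$-fraction of it. A vector is *regular* if it is constant on each block and takes values in $\mathcal G$. We write $\Phi'$ for the objective $\Phi$ evaluated with the reduced weights.

**Lemma 3.3.** *In time $\mathrm{poly}(|I|,1/\epsilon,1/\delta)$, one can list $1/\epsilon$ reduced catalogs such that, for every $\Phi$ satisfying (6):*

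*(a) For every feasible $U$, some listed catalog has a regular vector $U'$ with $|U'|\le|U|$ and $\Phi'(U')\gtrsim\Phi(U)$.*

*(b) Every feasible vector $U'$ on a listed catalog satisfies $\Phi(U')\gtrsim\Phi'(U')$.*

The value $R^*$ still bounds the static revenue in a reduced catalog. Indeed, if $w'\le w$ and $|S|\le C$, then

$$\sum_{i\in S}w_i'(r_i-R^*)\le\sum_{i\in S:\,r_i>R^*}w_i(r_i-R^*)\le R^*.$$

Hence Lemmas 2.3 and 2.4 apply there with the same $R^*$.

**Step 3: Optimizing over blocks (Section 3.4).**

**Lemma 3.4.** *Take an objective from Lemma 3.2 and a reduced catalog with $\delta=\epsilon^5$. Within the time bound of Theorem 3.1, one can compute a vector $U$ with $|U|\le C'$ and a number $G$ such that $\Phi'(U)\gtrsim G$, and $G\gtrsim\Phi'(U')$ for every regular $U'$ with $|U'|\le C'$.*

**Concluding the proof of Theorem 3.1.** Apply Lemma 3.4 to all $1/\epsilon^2$ pairs of an objective and a catalog. Keep the output $U$ with the largest $G$, and return $U^+$. Parts (a) of Lemmas 3.2 and 3.3 give $G\gtrsim\mathrm{OPT}$. Parts (b) give

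$$F(U^+)\gtrsim\Phi(U)\gtrsim\Phi'(U)\gtrsim G.$$

Hence $F(U^+)\ge(1-O(\epsilon))\,\mathrm{OPT}$. ∎

### 3.2 Compressing the demand

We prove Lemma 3.2. For each $\ell\in\{\epsilon^{2j}C:j=1,\dots,1/\epsilon\}$, list the objective

$$\Phi=\mathbb E\big[M\cdot\mathbb 1\{M\le\ell\}\big]\cdot f_1+\sum_{m>\ell/\epsilon^2}p_mf_m.$$

It satisfies (6) and has the required support. Since $\ell/\epsilon^2\le C$,

$$\ell/\epsilon\le\epsilon\min\{m,C\}\quad\text{whenever }m>\ell/\epsilon^2.\tag{7}$$

**Part (a).** By Lemma 2.1, some $U$ with $|U|\le C'$ has $F(U)\ge(1-\epsilon)\,\mathrm{OPT}$. The ranges $(\ell,\ell/\epsilon^2]$ are disjoint. Choose $\ell$ so that the demand values in its range contribute at most $\epsilon F(U)$.

Let $E$ consist of the stocked products that sell out within $\lfloor\ell\rfloor$ customers with probability greater than $\epsilon$. Let $L$ consist of the other stocked products. These customers buy at most $\ell$ units, so $\sum_{i\in E}u_i\le\ell/\epsilon$.

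Choose $E^*\subseteq E$ to maximize $z=R(L\cup E^*)$, and obtain $U'$ from $U$ by deleting the products of $E\setminus E^*$. Each deleted product has price at most $z\le R^*$, since otherwise adding it to $E^*$ would raise $z$. By Lemma 2.1 and (7),

$$f_m(U')\ge f_m(U)-\epsilon R^*\min\{m,C\}\quad\text{for }m>\ell/\epsilon^2.$$

Next, let $S$ be the random set seen under $U$ by one of the first $\lfloor\ell\rfloor$ customers. Put $\zeta=w(L\setminus S)/(1+w(L))$. By the definition of $L$, we have $\mathbb E[\zeta]\le\epsilon$. Since $1+w(S)\ge(1-\zeta)(1+w(S\cup L))$,

$$(1-\zeta)R(S)\le R(S\cup L)\le z.$$

Hence $\mathbb E[R(S)]\le z+\epsilon R^*$. As $z=f_1(U')$, we obtain $f_m(U)\le mf_1(U')+\epsilon R^*m$ for $m\le\ell$. Summing over $m$ gives $\Phi(U')\gtrsim\mathrm{OPT}$.

**Part (b).** Let $U$ stock the set $S$, and define $\psi_i$ as in (5). Put $u_i^+=u_i+\lfloor\ell\psi_i/\epsilon\rfloor$ for $i\in S$. This adds at most $\lfloor\ell/\epsilon\rfloor\le\lfloor\epsilon C\rfloor$ units, so $U^+$ is feasible.

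Since $u_i\ge1$, we have $u_i^+\ge\ell\psi_i/\epsilon$. For $m\le\ell$, inequalities (5) and (4) then give $f_m(U^+)\ge(1-\epsilon)mf_1(U)$. For $m>\ell/\epsilon^2$, inequalities (1) and (7) give $f_m(U^+)\ge f_m(U)-\epsilon R^*\min\{m,C\}$. Hence $F(U^+)\gtrsim\Phi(U)$. ∎

### 3.3 Compressing the catalog

We prove Lemma 3.3. Let $W_j=(2n/\epsilon)^j$. For $j=1,\dots,1/\epsilon$, the $j$-th catalog is built as follows.

1. Delete the products with weights in $(W_{j-1},W_j)$.
2. Call a product *dominant* if its weight is at least $W_j$. If there are dominant products, keep only the most expensive one, and set its weight to $W_j$.
3. Round each heavy weight down to a number of the form $(\delta/n)(1+\epsilon)^k$ with $k\in\mathbb Z_+$. Heavy products of equal weight form a *class*.
4. Rank each class by non-increasing price, and cut it into blocks after every rank that belongs to $\mathcal G$.

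There are $O(\epsilon^{-2}\log(n/(\epsilon\delta)))$ classes, each with $O(\epsilon^{-1}\log(2n))$ blocks. This gives the bound on $b$. We now track the objective through the four operations.

**Deleting a range of weights.** The $1/\epsilon$ ranges are disjoint. By Lemma 2.1, for any $U$ there is a $j$ for which the first operation loses at most $\epsilon\,\Phi(U)$.

**Merging the dominant products.** Consider a feasible $U$ that avoids the deleted range. Let $U^-$ be its non-dominant part. Suppose that it has $u$ dominant units, with prices in $[\underline r,\overline r]$ and arbitrary weights of at least $W_j$. Put $d=\min\{m,u\}$, and let $D\le d$ be the number of dominant units bought by $m$ customers.

Each of the first $d$ customers sees a dominant product. She chooses a non-dominant option with probability at most $(1+nW_{j-1})/W_j\le\epsilon$. Thus $\mathbb E[D]\ge(1-\epsilon)d$.

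Moreover, $A_{U^-}(\sigma_m(U))=m-D\ge m-d$. By Lemma 2.3, the expected revenue of the non-dominant units lies between $f_{m-d}(U^-)$ and $f_{m-d}(U^-)+\epsilon R^*d$. Therefore

$$(1-\epsilon)\,\underline r\,d+f_{m-d}(U^-)\ \le\ f_m(U)\ \le\ \overline r\,d+f_{m-d}(U^-)+\epsilon R^*d.\tag{8}$$

Now move all dominant units to the most expensive dominant product, and set its weight to $W_j$. Apply the upper bound in (8) before this change and the lower bound after it. The new revenue is at least $(1-\epsilon)f_m(U)-\epsilon R^*\min\{m,C\}$. The same comparison applies when the original weight of that product is restored.

**Rounding the weights.** By Lemma 2.2, the third operation changes every $f_m$ by a factor of at most $1+\epsilon$ in either direction. Together with the previous paragraph, this proves part (b).

**Making the vector regular.** Let $i$ and $i'$ be in the same class, with $u_i\ge u_{i'}\ge k$. Then unit $(i,k)$ is at least as likely to be sold as unit $(i',k)$. Indeed, by symmetry, the second probability equals that of selling $(i,k)$ after the two inventories are swapped. By Lemma 2.1, the swap cannot make this sale more likely.

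Expected sales within a class are thus ordered like the inventories. Permuting the inventories within a class only permutes these expected sales. By the rearrangement inequality, we may therefore assume that inventories are non-increasing in rank.

For each $k$, the products of a class that have a $k$-th unit now form a prefix of the ranking. The revenues of these units are non-increasing along the prefix. Round the length of every such prefix down to $\mathcal G$, and delete the units beyond it. The prefixes remain nested, so the result is an inventory vector that is constant on blocks. By Lemma 2.1, at most an $\epsilon$-fraction of the objective is lost. Rounding the inventory levels down to $\mathcal G$ loses at most another $\epsilon$-fraction. This proves part (a). ∎

### 3.4 Optimizing over blocks

We prove Lemma 3.4. All weights and revenues in this subsection refer to the reduced catalog. Put $K=\epsilon^{-4}$ and $W=1+n(2n/\epsilon)^{1/\epsilon}$, so that $t\le a_U(t)\le Wt$. The algorithm uses a rational approximation $\tilde h$ of $h$ with relative error at most $\epsilon^2$ (Appendix B.1).

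A demand value $m$ with $q_m>0$ is *short* if $m<K$, *medium* if $K\le m\le C/\epsilon$, and *long* otherwise. Let

$$\mathcal X=\{\gamma C(1+\epsilon^2)^k:k\in\mathbb Z_+\}\cap[\gamma C,\,C/\epsilon].$$

Every medium value lies in $[x,(1+\epsilon^2)x)$ for one $x\in\mathcal X$. Thanks to Step 1, the size $|\mathcal X|=O(\epsilon^{-3}\log(1/\epsilon))$ does not depend on the instance.

**Head and tail.** Order the heavy products by non-increasing weight, keeping each block contiguous. The *head* of a regular vector $U$ consists of its first $K+1/\delta$ stocked heavy products, or all of them if there are fewer. Specifying a head includes specifying $\min\{u_i,K\}$ for each of its products. All other stocked products, heavy or light, form the *tail*. Put $V(U)=1+w(\text{tail})$.

**Guesses.** A *guess* consists of:

- a head;
- a power $\hat V$ of $1+\epsilon$ in $[1,W]$;
- for each $x\in\mathcal X$, a time $t_x\in[x/W,x]$ of the form $x(1+\epsilon^2)^{-k}$.

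Given a guess, define the integer *loads* of a regular vector by summing over the heavy blocks $B$:

$$L_0(U)=\sum_B\Big\lfloor\frac{b\cdot w(B\cap\text{tail})}{\epsilon\hat V}\Big\rfloor,\qquad L_x(U)=\sum_B\Big\lfloor\frac{b\sum_{i\in B}\tilde h(w_it_x,u_i)}{\epsilon^2x}\Big\rfloor.$$

The loads give the estimates $\tilde V=1+\epsilon\hat VL_0/b$ and $\tilde a_x=t_x+\epsilon^2xL_x/b$. The light products have total weight at most $\delta$, so

$$0\le V(U)-\tilde V\le2\epsilon\hat V,\qquad|a_U(t_x)-\tilde a_x|\le(\epsilon^2+\delta)x+\epsilon^2a_U(t_x).\tag{9}$$

A regular vector is *compatible* with the guess if it has the guessed head and at most $C'$ units, and if

$$|\tilde V-\hat V|\le2\epsilon\hat V,\qquad|\tilde a_x-x|\le4\epsilon^2x\quad\text{for all }x\in\mathcal X.$$

By (9), a compatible vector has $V(U)=(1\pm O(\epsilon))\hat V$ and $a_U(t_x)=(1\pm O(\epsilon^2))x$.

Conversely, every regular $U$ with $|U|\le C'$ is compatible with some guess. Take its own head, and take $\hat V\le V(U)<(1+\epsilon)\hat V$. Let $t_x$ be the smallest time of the allowed form with $a_U(t_x)\ge x$. Concavity gives $a_U(t_x)\le(1+\epsilon^2)x$, and compatibility follows from (9).

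**A separable surrogate.** For short $m$, consider the system in which only the guessed head is stocked and the no-purchase weight is $\hat V$. Let $\pi_{i,m}$ be the expected number of times that $m$ customers choose option $i$ in this system. These numbers can be computed exactly by listing all choice sequences. Define

$$g_m(U)=\begin{cases}\sum_{i\in\text{head}}r_i\pi_{i,m}+(\pi_{0,m}/\hat V)\sum_{i\in\text{tail}}r_iw_i,&m\text{ short},\\[2pt] \sum_ir_i\tilde h(w_it_x,u_i),&m\text{ medium},\ m\in[x,(1+\epsilon^2)x),\\[2pt] \sum_ir_i\tilde h(w_im,u_i),&m\text{ long}.\end{cases}$$

**Claim 3.5.** *Every compatible $U$ satisfies $|f_m(U)-g_m(U)|=O(\epsilon)\cdot\big(f_m(U)+R^*\min\{m,C\}\big)$.*

*Proof.* For long $m$, this follows from (3). For medium $m$, inequality (2) bounds $|f_m(U)-\rho_U(t_x)|$ by $O(\epsilon^2m+\sqrt m)R^*$. In this range, $\sqrt m\le\epsilon^2m\le\epsilon\min\{m,C\}$.

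For short $m$, let $U^\infty$ be obtained from $U$ by giving each tail product unlimited stock. The tail and the no-purchase option then act as a single permanent option of weight $V(U)$. Each choice of this option earns $\sum_{i\in\text{tail}}r_iw_i/V(U)$ in expectation. By Lemma 2.2, $f_m(U^\infty)=(1\pm O(\epsilon))g_m(U)$.

It remains to compare $U$ with $U^\infty$. Under $U^\infty$, each customer chooses a given tail product $i$ with conditional probability at most $\delta$. This is clear if $i$ is light. If $i$ is heavy, the head has its full size, so at least $1/\delta$ head products of weight at least $w_i$ are still in stock. The sales $X_i$ under $U^\infty$ therefore satisfy

$$\mathbb E[(X_i-1)^+]\le K\delta\Pr[X_i\ge1]=\epsilon\Pr[X_i\ge1].$$

Put $\sigma=\sigma_m(U^\infty)$. Summing over the tail, with and without prices, gives

$$0\le f_m(U^\infty)-\mathbb E[Y_U(\sigma)]\le\epsilon f_m(U^\infty),\qquad\mathbb E|m-A_U(\sigma)|\le\epsilon\min\{m,C\}.$$

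By Lemma 2.3, $|f_m(U)-\mathbb E[Y_U(\sigma)]|\le\epsilon R^*\min\{m,C\}$. ∎

**Dynamic program.** Fix a guess. Having the guessed head restricts each block separately:

- A block that contains a head product has a prescribed value of $\min\{u_i,K\}$.
- Any other heavy block must be empty if it precedes the last head product, or if the head is not of full size.

The number of units, the loads and the surrogate value $G(U)=\sum_mq_mg_m(U)$ are all sums of non-negative contributions of individual blocks. Compatibility bounds each load by $O(b/\epsilon^2)$.

We maximize $G$ over compatible vectors as in the knapsack problem. Try each possible value $z$ of the largest contribution of a block to $G$. Discard the inventory levels that contribute more than $z$, and round the other contributions down to multiples of $\epsilon z/n$. Then process the blocks in order. For each vector of loads and each rounded value, store a partial solution with the fewest units. This finds a compatible vector whose surrogate value is within a factor of $1-\epsilon$ of the best, if a compatible vector exists.

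We return the vector with the largest $G(U)$ over all guesses, together with this value. Claim 3.5 and (6) give both inequalities of Lemma 3.4.

**Running time.** A head is described by at most $K+1/\delta$ blocks and their truncated levels, so there are at most $(bK+1)^{K+1/\delta}$ heads. The rest of a guess has $O(\epsilon^{-2}\log W)^{|\mathcal X|+1}$ possible values. There are $O(b/\epsilon^2)^{|\mathcal X|+1}$ vectors of loads. The product of these counts is $(\ln(3n)/\epsilon)^{O(\epsilon^{-5})}$, which also bounds the number of choice sequences needed for the $\pi_{i,m}$. All remaining factors are polynomial in $|I|$ and $1/\epsilon$.

Finally, $e^y\ge y^k/k!$ implies

$$(\ln(3n))^k\le3n\cdot k^k.\tag{10}$$

Taking $k=O(\epsilon^{-5})$ gives the claimed time bound. ∎

## 4 Ruling Out a Fully Polynomial Scheme

ETH asserts that, for some $c>0$, no deterministic algorithm decides 3-SAT on $k$ variables in time $O(2^{ck})$. Impagliazzo et al. (2001) showed that it also excludes time $2^{o(N)}$, where $N$ is the number of clauses. We may assume that each variable occurs in at most three clauses. To arrange this, replace its occurrences by copies joined in a cycle of implications, which increases $N$ by a constant factor.

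**Theorem 4.1.** *Assume ETH. No deterministic algorithm approximates dynamic assortment planning under the MNL model within a factor of $1-\epsilon$, for all $\epsilon$, in time*

$$2^{o\left(\log^2(1/\epsilon)/(\log\log(1/\epsilon))^4\right)}\cdot|I|^{O(1)}.$$

*This holds even when $M\le3$ and $M$ is IFR. In particular, there is no FPTAS.*

### 4.1 Overview of the reduction

Take a formula with $N$ clauses, where $N$ is sufficiently large. Put

$$\kappa=9\lceil\sqrt N\rceil,\qquad s=3\kappa,\qquad H=2^{10\lceil\log_2s\rceil^2}.$$

Note that $H\ge s^{50}$. We first encode the formula by numbers with only $O(\sqrt N\log^2N)$ bits.

**Lemma 4.2.** *In time $H^{O(\kappa)}$, one can construct sets $\mathcal P,\mathcal T\subset(0,2H^{-19}]$ of integer multiples of $H^{-100\kappa}$, with $|\mathcal T|=s$, such that the following holds. Write $\Delta_k(S)=\sum_{v\in S}v^k-\sum_{v\in\mathcal T}v^k$.*

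*(a) If the formula is satisfiable, some $S\subseteq\mathcal P$ of size $s$ has $\Delta_1(S)=0$ and $\sum_{k\ge1}2^k|\Delta_k(S)|\le H^{-72\kappa}$.*

*(b) Otherwise, every $S\subseteq\mathcal P$ of size $s$ has $|\Delta_k(S)|\ge H^{-64\kappa}/2$ for some $1\le k\le s$.*

We then turn these sets into products. Put $\Lambda=4H^{200\kappa}$ and $p=\Lambda^{-4}$.

**Lemma 4.3.** *In time $H^{O(\kappa)}$, one can construct an instance with IFR demand $M\le3$ and a number $F_0\le3\Lambda$ with the following property. If the formula is satisfiable, then $\mathrm{OPT}\ge F_0-p^2H^{-144\kappa}$. Otherwise, $\mathrm{OPT}\le F_0-p^2H^{-132\kappa}/4$.*

**Concluding the proof of Theorem 4.1.** Take $\epsilon=\Lambda^{-11}$. Then $\epsilon F_0\le3p^2\Lambda^{-2}$, which is smaller than the gap in Lemma 4.3. With three customers, the revenue of any vector can be evaluated exactly in polynomial time. A $(1-\epsilon)$-approximate vector therefore decides the formula.

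We have $\log(1/\epsilon)=\Theta(\sqrt N\log^2N)$ and $|I|=2^{O(\sqrt N\log^2N)}$. An algorithm with the stated running time would thus decide the formula in time $2^{o(N)}$. ∎

### 4.2 From satisfiability to power sums

We prove Lemma 4.2.

**Rows and columns.** Divide the variables into $\kappa$ *rows*, some possibly empty, with at most $\lceil\sqrt N\rceil$ variables each. Two clauses conflict if they contain variables from a common row. Each clause conflicts with fewer than $9\lceil\sqrt N\rceil=\kappa$ others. Greedy coloring therefore divides the clauses into $\kappa$ conflict-free *columns*.

Let $V_{cj}$ be the set of variables of row $c$ that occur in column $j$. They all lie in a single clause, so $|V_{cj}|\le3$. The *code* of an assignment on $V_{cj}$ is its value as a binary number in $\{0,\dots,7\}$. The empty assignment has code 0.

The next claim is proved in Appendix B.2.

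**Claim 4.4.** *In time $H^{O(1)}$, one can find distinct integers $y_1,\dots,y_\kappa\in(2\kappa,H]$ and primes $\pi_{cj}>2\kappa$, for $c,j\in\{1,\dots,\kappa\}$, such that $\pi_{cj}$ divides $y_j-c$. Moreover, for each $c$, the primes $\pi_{c1},\dots,\pi_{c\kappa}$ are distinct.*

**An interpolation problem.** The *nodes* are the $s$ integers in $\mathcal N=\{1,\dots,2\kappa\}\cup\{y_1,\dots,y_\kappa\}$. Put $Z=H^{2\kappa}$. Each node $x$ receives a list $\mathcal Z_x$ of integers $z$ with $|z|\le Z$:

- For $c\le\kappa$, include $z$ in $\mathcal Z_c$ if some assignment of row $c$ has code $z\bmod\pi_{cj}$ on $V_{cj}$ for every $j$.
- For $\kappa<x\le2\kappa$, include every $z$.
- Include $z$ in $\mathcal Z_{y_j}$ if some assignment satisfying the clauses of column $j$ has code $z\bmod\pi_{cj}$ on $V_{cj}$ for every $c$.

These lists can be built in time $H^{O(\kappa)}$. A polynomial $P$ *fits* if $P(x)\in\mathcal Z_x$ at every node.

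**Claim 4.5.** *If the formula is satisfiable, some polynomial of degree less than $\kappa$ fits. Otherwise, no polynomial of degree less than $2\kappa$ fits.*

*Proof.* Let $d\le2\kappa$, and suppose that $P$ has degree less than $d$ and takes integer values at $1,\dots,d$. Then $P$ is an integer combination of the polynomials $\binom{x-1}{k}$ with $k<d$. It is therefore integer-valued on $\mathbb Z$, and $(2\kappa)!\,P$ has integer coefficients. Since $\pi_{cj}$ is a prime greater than $2\kappa$,

$$P(y_j)\equiv P(c)\pmod{\pi_{cj}}.\tag{11}$$

Given a satisfying assignment, use the Chinese remainder theorem to choose, for each row $c$, an integer $z_c\in[0,H^\kappa)$ whose residues are the codes of that assignment. Let $P$ interpolate these $\kappa$ values. Lagrange's formula gives $|P(x)|\le\kappa H^{2\kappa-1}\le Z$ on $[1,H]$. By (11), $P$ fits.

Conversely, suppose that a polynomial of degree less than $2\kappa$ fits. Its values at $1,\dots,\kappa$ supply an assignment for each row. By (11), these assignments together satisfy every column. ∎

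**Linear tests.** Put $\mu_x=\prod_{x'\in\mathcal N\setminus\{x\}}(x-x')^{-1}$, so that $|\mu_x|\le1$. By Lagrange's formula, $\sum_x\mu_xP(x)=0$ for every polynomial $P$ of degree at most $s-2$. For a selection $z_x\in\mathcal Z_x$, define

$$T_k=\sum_{x\in\mathcal N}\mu_xz_xx^k.$$

If the formula is satisfiable, Claim 4.5 gives a selection with $T_k=0$ for all $0\le k<2\kappa$.

If it is not, every selection has $|T_k|\ge H^{-4\kappa}$ for some $0\le k<\kappa$. To see this, let $P$ interpolate the selection on $1,\dots,2\kappa$. By Claim 4.5, some $z_{y_j}-P(y_j)$ is a non-zero integer. Put $g(x)=\prod_{j'\ne j}(x-y_{j'})$. Since $Pg$ has degree at most $s-2$,

$$\Big|\sum_x\mu_xz_xg(x)\Big|=\Big|\sum_x\mu_x\big(z_x-P(x)\big)g(x)\Big|=\frac{|z_{y_j}-P(y_j)|}{\prod_{x=1}^{2\kappa}(y_j-x)}\ge H^{-2\kappa}.$$

The polynomial $g$ has degree $\kappa-1$, and the absolute values of its coefficients sum to at most $H^{2\kappa}$. The assertion follows.

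**The point sets.** Put $\eta=H^{-40\kappa}$ and $\omega=H^{-20}$, and let $\mathcal T=\{\omega x:x\in\mathcal N\}$. For every node $x$ and every $z\in\mathcal Z_x$, round $x+\eta\mu_xz$ both down and up to a multiple of $\eta^2$. For each resulting number $\xi$, place $\omega\xi$ in $\mathcal P$. We say that this point *belongs to* $x$ and has *label* $z$. Since $|\xi-x|\le2\eta Z<1/2$, each point belongs to a unique node. Both sets have the form required by the lemma.

Suppose that $S$ has exactly one point for each node, and use the labels as the selection. The binomial theorem gives

$$|\xi^k-x^k-kx^{k-1}(\xi-x)|\le(\xi-x)^2(2H)^k.$$

The rounding changes the linear term by at most $\eta^2(2H)^k$. Summing over the nodes, and using $s(1+4Z^2)\le H^{5\kappa}$, we obtain for all $k\ge1$

$$\big|\omega^{-k}\Delta_k(S)-\eta kT_{k-1}\big|\le\eta^2H^{5\kappa}(2H)^k.\tag{12}$$

**Part (a).** Take a selection with $T_0=\dots=T_{2\kappa-1}=0$. Since $T_0=0$, the unrounded numbers sum to $\sum_xx$, which is a multiple of $\eta^2$. We can therefore round some of them up and the others down while preserving their sum. This gives $\Delta_1(S)=0$.

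For all $k$ we have $|kT_{k-1}|\le H^{3\kappa}(2H)^k$. Also, $4\omega H\le H^{-18}$. Hence (12) yields

$$\sum_{k\ge1}2^k|\Delta_k(S)|\le\eta H^{3\kappa}\sum_{k>2\kappa}H^{-18k}+\eta^2H^{5\kappa}\le H^{-73\kappa}+H^{-75\kappa}\le H^{-72\kappa}.$$

**Part (b).** If $S$ has one point for each node, choose $k\le\kappa$ with $|T_{k-1}|\ge H^{-4\kappa}$. By (12),

$$|\Delta_k(S)|\ge\omega^\kappa\eta H^{-4\kappa}/2=H^{-64\kappa}/2.$$

Otherwise, let $n_x$ count the points of $S$ that belong to $x$. The numbers $n_x-1$ sum to zero and are not all zero. Since Vandermonde matrices are invertible, $\sum_x(n_x-1)x^k$ is a non-zero integer for some $1\le k<s$. It differs from $\omega^{-k}\Delta_k(S)$ by at most $2s\eta Z(2H)^k\le1/2$. Thus $|\Delta_k(S)|\ge\omega^s/2=H^{-60\kappa}/2$. ∎

### 4.3 From power sums to revenue

We prove Lemma 4.3.

**The instance.** Let $M\in\{1,2,3\}$, with $\Pr[M\ge2]=p$ and $\Pr[M\ge3]=p^2$. The failure rates at $1,2,3$ are $1-p,\,1-p,\,1$, so $M$ is IFR. The capacity is $C=s+1$.

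Each $v\in\mathcal P$ gives an *ordinary* product of weight $2v$. There is also a *special* product $\star$, of weight $w_\star=1-2\sum_{t\in\mathcal T}t\in[1/2,1)$. Put $R_0=\Lambda+s$. The prices have the form $r_i=R_0+\lambda_i/w_i$, so that every assortment $A$ satisfies

$$R(A)=R_0+\frac{\lambda(A)-R_0}{1+w(A)},\qquad\text{where }\lambda(A)=\sum_{i\in A}\lambda_i.\tag{13}$$

To specify the numbers $\lambda_i$, define

$$a(v)=\frac v{1-v},\qquad Q(v,v')=\frac{a(v)a(v')}{1-v-v'},\qquad\chi(d)=\frac{\Lambda w_\star}{d-w_\star}.$$

Let $v_\star=w_\star/2$, and let $\bar v$ be the mean of $\mathcal T$. Put

$$\begin{aligned}
\alpha(v)&=a(v)+\chi(2)/s+2\chi'(2)(v-\bar v),\\
\varphi(v)&=\frac{\Lambda a(v_\star)(a(v_\star)-1)}{2s}+a(v)\Big(\frac{a(v)-1}2-\alpha(v)\Big)-(\Lambda+1)Q(v_\star,v)+Q(v,v),\\
\beta(v)&=-\varphi(v)+2\sum_{t\in\mathcal T}Q(v,t)-\frac1s\sum_{t,t'\in\mathcal T}Q(t,t').
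\end{aligned}$$

Finally, set $\lambda_\star=\Lambda$ and $\lambda_v=1+p\,\alpha(v)+p^2\beta(v)$. The term $\alpha$ is chosen so that the second customer enforces $\Delta_1=0$. The term $\beta$ completes a square in the revenue from the third customer.

Both $\alpha$ and $\beta$ are $O(\Lambda)$ on $\mathcal P$, so $\lambda_v=1\pm O(\Lambda^{-3})$. All data are positive rationals with $\mathrm{poly}(\kappa)$ bits. Let $F_0=R_0(1+p+p^2)\le3\Lambda$.

**Vectors of the wrong form.** Suppose that a feasible vector does not consist of one unit of $\star$ and one unit each of $s$ ordinary products. Then every assortment $A$ that it offers has $\lambda(A)\le R_0-1/2$ and $1+w(A)\le3$. By (13), its revenue is at most $F_0-1/6$.

**Revenue of the remaining vectors.** Stock one unit of each product in $A=S\cup\{\star\}$, where $S\subseteq\mathcal P$ and $|S|=s$. Put

$$d=1+w(A)=2+2\Delta_1(S),\qquad\Gamma=\lambda(A)-R_0,\qquad a_j=\frac{w_j}{d-w_j}.$$

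Condition on the products sold before each customer arrives, and apply (13). This gives the exact identity

$$\begin{aligned}
d\,(F-F_0)={}&\Gamma+p\Big[\frac\Gamma d+\sum_{j\in A}a_j(\Gamma-\lambda_j)\Big]\\
&+p^2\Big[\frac\Gamma{d^2}+\sum_{j\in A}a_j\Big(\frac1d+\frac1{d-w_j}\Big)(\Gamma-\lambda_j)\\
&\qquad\quad+\sum_{\{j,k\}\subseteq A}a_ja_k\Big(1+\frac d{d-w_j-w_k}\Big)(\Gamma-\lambda_j-\lambda_k)\Big],
\end{aligned}$$

where the last sum runs over unordered pairs of distinct products. Substitute the values $\lambda_j$ and $\Gamma=p\sum_S\alpha+p^2\sum_S\beta$, and collect powers of $p$. We obtain

$$d\,(F-F_0)=c_1p+c_2p^2\pm O(p^2\Lambda^{-2}),\tag{14}$$

where $c_2=O(\Lambda^2)$ and

$$c_1=\sum_{v\in S}\Big(a(v)-\frac{2v}{d-2v}\Big)-\big[\chi(d)-\chi(2)-\chi'(2)(d-2)\big].$$

**The case $\Delta_1(S)\ne0$.** Here $|d-2|\ge2H^{-100\kappa}$. The bracket in $c_1$ equals

$$\frac{\Lambda w_\star(d-2)^2}{(2-w_\star)^2(d-w_\star)}\ge\frac{\Lambda(d-2)^2}8\ge2.$$

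The sum preceding it is at most 1. Thus $c_1\le-1$, and (14) gives $F\le F_0-p/6$.

**The case $\Delta_1(S)=0$.** Here $d=2$ and $c_1=0$. We also have $a_j=a(w_j/2)$, $1/(2-w_j)=(1+a_j)/2$ and $\sum_S\alpha=\Lambda a_\star+\sum_Sa$. The coefficient of $p^2$ is

$$\begin{aligned}
c_2={}&\sum_S\beta+\Big(\Lambda a_\star+\sum_Sa\Big)\Big(\frac12+a_\star+\sum_Sa\Big)-\sum_Sa\alpha-\Lambda a_\star\Big(1+\frac{a_\star}2\Big)-\sum_Sa\Big(1+\frac a2\Big)\\
&-(\Lambda+1)\sum_{v\in S}\big(a_\star a(v)+Q(v_\star,v)\big)-\sum_{v,v'\in S,\ v\ne v'}\big(a(v)a(v')+Q(v,v')\big),
\end{aligned}$$

where the last sum runs over ordered pairs. The products $a(v)a(v')$ with $v\ne v'$ cancel. By the definitions of $\varphi$ and $\beta$, what remains is

$$c_2=\sum_S(\beta+\varphi)-\sum_{S\times S}Q=-\sum_{S\times S}Q+2\sum_{S\times\mathcal T}Q-\sum_{\mathcal T\times\mathcal T}Q.$$

Put $e_k(v)=a(v)^k(1+a(v))$. The identity

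$$\frac1{1-v-v'}=\frac{(1+a(v))(1+a(v'))}{1-a(v)a(v')}$$

gives $Q(v,v')=\sum_{k\ge1}e_k(v)e_k(v')$. Therefore

$$c_2=-\Psi(S),\qquad\text{where }\Psi(S)=\sum_{k\ge1}\Big(\sum_Se_k-\sum_{\mathcal T}e_k\Big)^2.\tag{15}$$

**Satisfiable formulas.** Take $S$ from Lemma 4.2(a). Since $e_k(v)=\sum_j\binom jkv^j$,

$$\sqrt{\Psi(S)}\le\sum_{k\ge1}\Big|\sum_Se_k-\sum_{\mathcal T}e_k\Big|\le\sum_{j\ge1}2^j|\Delta_j(S)|\le H^{-72\kappa}.$$

By (14) and (15), this set gives $F\ge F_0-p^2H^{-144\kappa}$.

**Unsatisfiable formulas.** Take any $S$ with $\Delta_1(S)=0$, and take $k\le s$ from Lemma 4.2(b). With $J=4\kappa$,

$$e_k(v)\Big(\sum_{i=0}^{J-1}(-a(v))^i\Big)^{k+1}=v^k\big(1-a(v)^J\big)^{k+1}.$$

The left side is a combination of the functions $e_l$, $l\ge1$, whose coefficients have absolute values summing to at most $J^{k+1}\le H^\kappa$. On $\mathcal P\cup\mathcal T$ we have $a(v)\le H^{-18}$, so the right side is within $(k+1)H^{-72\kappa}$ of $v^k$. Consequently,

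$$H^{-64\kappa}/2\le|\Delta_k(S)|\le H^\kappa\sqrt{\Psi(S)}+2s(k+1)H^{-72\kappa}.$$

This forces $\Psi(S)\ge H^{-132\kappa}$. By (14) and (15), $F\le F_0-p^2H^{-132\kappa}/4$. The bounds already obtained for all other feasible vectors are smaller still. ∎

## 5 Concluding Remarks

**Approximability.** Under a cardinality constraint, MNL-based dynamic assortment planning has an efficient approximation scheme for arbitrary demand, and under ETH it has no fully polynomial one. The constants in our scheme are large, and we do not propose it as a practical replacement for the constant-factor algorithms.

**Open questions.** For general demand, the best dependence on $\epsilon$ lies between our quasi-polynomial lower bound and our exponential upper bound. We do not know whether an FPTAS can be excluded assuming only $\mathrm P\ne\mathrm{NP}$. Our algorithms also do not cover budget constraints with product-specific unit costs, since Lemma 2.5 and the exchanges in Section 3.3 require all units to use the same capacity.

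## A Bounded Number of Customers

**Theorem A.1.** *Fix an integer $m_0$. When $M\le m_0$, the problem can be approximated within a factor of $1-\epsilon$ deterministically, in time $2^{O(\log^2(1/\epsilon))}\cdot|I|^{O(1)}$. The hidden constants depend on $m_0$.*

*Proof.* All constants in this proof may depend on $m_0$. Assume that $\epsilon$ is sufficiently small and that $R^*>0$. Apply Lemma 3.3 with $\Phi=F$ and $\delta=\epsilon^c$, where the constant $c$ is fixed below.

For each reduced catalog, we build a list of feasible regular vectors with the following property. For every feasible regular $U$, some listed $U'$ has $|f_m(U)-f_m(U')|=O(\epsilon)R^*$ for all $m\le m_0$. Each listed vector can be evaluated exactly in the original instance by listing its $(n+1)^{m_0}$ choice sequences. By Lemmas 2.5 and 3.3, the best one is a $(1-O(\epsilon))$-approximation.

**Truncating the revenue.** Define the head and tail as in Section 3.4, now with head size $3m_0$. The *type* of a stocked product is $\min\{u_i,m_0\}$, and a head includes the types of its products. Let $\underline w$ be the smallest head weight if the head has its full size, and let $\underline w=0$ otherwise. Put

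$$V=1+w(\text{tail})+2m_0\underline w.$$

Every tail weight is at most $V/(2m_0)$.

Write $f_m$ as a sum over choice sequences of length at most $m$, each contributing its probability times the price of its last choice. Every choice probability has a denominator $D-z$. Here $D$ is $1+w(\text{tail})$ plus the weight of the head products in stock, and $z$ is the weight of the sold-out tail products. We have $D\ge V$ and $z\le V/2$.

Put $L=\lceil\log_2(1/\epsilon)\rceil$, and replace each $1/(D-z)$ by $D^{-1}\sum_{l=0}^{L-1}(z/D)^l$. Each replacement has relative error at most $\epsilon$. The resulting function $\tilde f_m$ therefore differs from $f_m$ by $O(\epsilon)R^*$.

**Dependence on power sums.** Let $\hat V$ satisfy $\hat V/4\le V\le2\hat V$. For $1\le u\le m_0$ and $1\le k\le m_0L$, define the following sums over the tail products of type $u$:

$$P_{u,k}=\sum_i\Big(\frac{w_i}{\hat V}\Big)^k,\qquad P'_{u,k}=\sum_i\frac{r_i}{R^*}\Big(\frac{w_i}{\hat V}\Big)^k.$$

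All of them lie in $[0,2]$. For $P'_{u,k}$, this uses $R(\text{tail})\le R^*$.

Group the choice sequences by *pattern*. A pattern specifies, at each position, the no-purchase option, a particular head product, or the type of a tail product. It also specifies which tail positions hold the same product. There are $O(1)$ patterns. For a given head and pattern, each $D$ equals $V$ plus a non-negative constant.

Expanding the powers of $z$ writes $\tilde f_m/R^*$ as a sum of $2^{O(L)}$ terms, each the product of two factors:

- The first factor is a product of $O(L)$ ratios of the form $\hat V/D$, $1/D$, $w_j/D$ or $r_jw_j/(R^*D)$, where $j$ is a head product in stock. Each ratio is at most 4.
- The second factor is a sum over tuples of at most $m_0$ distinct tail products of given types. Its summand is a monomial of degree at most $m_0L$ in their values $w_i/\hat V$, with all exponents positive, possibly multiplied by one ratio $r_i/R^*$.

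By inclusion–exclusion over coinciding indices, the second factor is a polynomial in the sums $P_{u,k}$ and $P'_{u,k}$. Its degree, number of terms and coefficients are all $O(1)$. Moreover, $V=1+2m_0\underline w+\hat V\sum_uP_{u,1}$.

Now consider two feasible vectors with the same head, one of which has $\hat V/2<V\le\hat V$. Suppose that all their power sums agree up to $O(\delta)$. Then their values of $V$ agree up to a factor of $1+O(\delta)$, and their values of $\tilde f_m$ differ by at most $2^{O(L)}\delta R^*$. The constant in this exponent does not depend on $c$. We fix $c$ large enough that the difference is at most $\epsilon R^*$.

**Building the list.** Enumerate the head, and the power of two $\hat V$ with $\hat V/2<V\le\hat V$. The *signature* of a vector is its collection of power sums, rounded as follows:

- In each $P'_{u,1}$, round the contribution of every block down to a multiple of $\delta/n$.
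- In every other sum, round the contribution of each heavy block down to a multiple of $\delta/b$, and omit the light products. The omitted products contribute at most $2\delta$.

Vectors with equal signatures thus have power sums that agree up to $O(\delta)$.

A dynamic program over the blocks finds, for every signature with entries at most 2, a regular vector with that signature, the given head and the fewest units. We list those that are feasible. There are $(b/\delta)^{O(L)}(n/\delta)^{O(1)}$ signatures, and polynomially many choices of the head and $\hat V$. By (10), the total time is $2^{O(L^2)}\cdot|I|^{O(1)}$. ∎

## B Additional Proofs

### B.1 Evaluating $h$

We have $h(u,u)\ge u-\sqrt u$. Concavity and monotonicity in $\lambda$ then give

$$(1-u^{-1/2})\min\{\lambda,u\}\le h(\lambda,u)\le\min\{\lambda,u\}.$$

For $u\ge\epsilon^{-4}$, we may therefore take $\tilde h=(1-\epsilon^2)\min\{\lambda,u\}$. For $1\le u<\epsilon^{-4}$, evaluate

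$$h(\lambda,u)=u-e^{-\lambda}\sum_{k<u}(u-k)\frac{\lambda^k}{k!}$$

to additive error $\epsilon^2\min\{\lambda,u\}/2$. This takes time polynomial in $1/\epsilon$ and the length of $\lambda$. The relative error is at most $\epsilon^2$, because $h\ge\min\{\lambda,u\}/2$. ∎

### B.2 Proof of Claim 4.4

We use Rankin's method for counting smooth numbers. Put $l=\lceil\log_2s\rceil$ and $\theta=1-1/l$. Consider any set of fewer than $s$ primes. Its $i$-th smallest member $\pi$ satisfies

$$\pi^{-\theta}\le(i+1)^{-\theta}\le\min\Big\{\frac2{i+1},\frac34\Big\}.$$

For $0\le z\le3/4$ we have $(1-z)^{-1}\le e^{4z}$. The number of integers in $[1,H]$ with all their prime factors in the set is therefore at most

$$H^\theta\prod_\pi(1-\pi^{-\theta})^{-1}\le H\cdot2^{-10l}\cdot s^8\le H/s^2.$$

Choose $y_1,y_2,\dots$ in order. At step $j$, the forbidden primes for row $c$ are those up to $2\kappa$, together with $\pi_{c1},\dots,\pi_{c,j-1}$. There are fewer than $s$ of them. Each row thus excludes at most $H/s^2$ values of $y$, namely those for which $y-c$ has only forbidden prime factors. At most $3\kappa$ further values are excluded for being too small or already used. Since $\kappa H/s^2+3\kappa<H$, a valid $y_j$ exists. Exhaustive search finds it, along with its primes. ∎

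### B.3 Distributions given by tail probabilities

Theorem 3.1 extends to any distribution on $\mathbb Z_+$ whose tail probabilities can be queried as rationals of polynomial length. Put

$$\bar m=\Big\lceil\frac{4C}{\epsilon^4\min\{1,w_{\min}\}}\Big\rceil.$$

For $m\ge\bar m$, inequality (3) and Chebyshev's inequality give $f_m(U)=(1\pm O(\epsilon))\sum_ir_iu_i$ for every feasible $U$. We may therefore cap $M$ at $\bar m$.

Next, round each positive demand value down to the grid $\{\lceil(1+\epsilon^2)^k\rceil\}$. This removes at most $\epsilon^2m$ customers, so values below $\epsilon^{-2}$ are unchanged. For $m\le2C/\epsilon$, the revenue changes by at most $2\epsilon R^*\min\{m,C\}$. For the remaining values, it changes by a factor of $1\pm O(\epsilon)$, by (3) and the concavity of $\rho_U$.

By Lemma 2.5, the objective changes by $O(\epsilon)\,\mathrm{OPT}$ at every feasible vector. The rounded distribution can be listed with $O(\epsilon^{-2}\log\bar m)$ queries. ∎
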